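\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\F}{\mathbb F}
\newcommand{\Code}{\mathsf{CODE}}
\newcommand{\Lin}{\mathsf{LIN}}
\newcommand{\Scal}{\mathsf{SCAL}}
\newcommand{\Route}{\mathsf{ROUTE}}

\title{How Short Can Packets Be for Fast Broadcast?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source must deliver $k$ packets of $B$ bits to all vertices of an undirected $n$-vertex network whose edges carry one packet per direction per round. Schemes are deterministic, error-free, and designed with knowledge of the network. Emdin, Guerraoui, and Paramonov showed that the optimal completion time equals a cut parameter $\tau$, provided that $B\ge\log n$. We ask what happens with shorter packets.

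First, $B\ge\max\{2,2\log\log n\}$ suffices to finish in $17\tau$ rounds. Second, this order is optimal: $O(\tau)$ rounds suffice on all networks if and only if $B=\Omega(\log\log n)$. The corresponding threshold is $\sqrt{\log n}$ for codes linear over $\F_2$, and $\log n$ for codes linear over $\F_{2^B}$. Third, for every $B$, plain routing finishes in $O(\tau^2)$ rounds, however large the network is. Finally, for every fixed $B$, the worst-case completion time over networks of unrestricted size with $\tau\le T$ is $\Theta(\min\{T^2,T+k\})$, for routing and for arbitrary coding alike. The same bounds show that the largest coding gap for $k$ packets, over all network and packet sizes, is $\Theta(\sqrt k)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Network coding~\cite{ACLY00} lets a source serve all its receivers at once, at any rate that each of them could be served at alone. The price is paid in the size of the packets: the standard codes work over a field with as many elements as there are receivers~\cite{Jaggi05}. For throughput this price is invisible, because a long stream can be cut into blocks of any length. For completion time it matters. If a field element needs ten rounds to cross an edge, the obvious implementation is ten times slower at every hop.

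Emdin, Guerraoui, and Paramonov~\cite{EGP26} recently characterized the time needed to broadcast $k$ packets in an undirected $n$-vertex network. They defined a lower bound $\tau$ through cuts in the time-expanded network. They proved that coding attains $\tau$ when packets have at least $\log n$ bits, and that routing attains $O(\tau\log n)$. Thus both upper bounds pay $\log n$, one in bits and the other in rounds. A small example shows that some payment is unavoidable.

\paragraph*{Short packets can cost time.}
Join a source $s$ to $N$ middle vertices, and attach one sink to every pair of them (Figure~\ref{fig:example}). With two packets, $\tau=2$. Suppose that the packets are single bits $P_1,P_2$. For $N=3$, which is the example of~\cite{EGP26}, the source sends $P_1$, $P_2$, and $P_1\oplus P_2$, and two rounds suffice. For $N=4$ they do not. In two rounds, a sink learns at most the two bits that its neighbors received in the first round. These bits must therefore be balanced functions of $(P_1,P_2)$, no two of them equal or complementary, and one cannot choose more than three such functions.

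\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.3cm,y=1.05cm,
  v/.style={circle,draw,thick,minimum size=7mm,inner sep=0pt}]
  \node[v] (s) at (2.5,0) {$s$};
  \foreach \i in {1,...,4}{
    \node[v] (u\i) at (\i,-1) {$u_{\i}$}; \draw (s)--(u\i);}
  \foreach \i/\j/\x in {1/2/0,1/3/1,1/4/2,2/3/3,2/4/4,3/4/5}{
    \node[v] (t\i\j) at (\x,-2.4) {$t_{\i\j}$};
    \draw (u\i)--(t\i\j); \draw (u\j)--(t\i\j);}
\end{tikzpicture}
\caption{Two long packets can be broadcast in two rounds, but two single bits need three.}
\label{fig:example}
\end{figure}

\paragraph*{Can the loss accumulate?}
In this example the loss is one round, whatever $N$ is. There is also a general reason to expect small losses in undirected networks: sinks that were served well can talk back and help those that were not. Such a repair takes a round trip, however, and another repair may be needed further from the source. This leads to our question:
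\begin{center}
\fbox{\parbox{0.86\linewidth}{\centering\emph{How short can packets be before $\tau$ ceases to describe the completion time up to a constant factor, and how slow can broadcast then become?}}}
\end{center}
The answer to the first part is order $\log\log n$ bits, and only nonlinear codes reach it. The answer to the second part is order $\tau^2$ rounds, and routing already guarantees it.

\section{Model and problem}\label{sec:model}

We use the model of~\cite{EGP26} without its assumption on the packet size. An \emph{instance} is a connected undirected simple graph $G=(V,E)$ with $n\ge2$ vertices, a source $s\in V$, and integers $k,B\ge1$. The other vertices are \emph{receivers}, and an \emph{arc} is an edge with a direction. We write $\Sigma=\{0,1\}^B$ and $Q=2^B$, and identify $\Sigma$ with $\F_Q$ as a vector space over $\F_2$. Logarithms are binary, and polynomial time means polynomial in $n$, $k$, and $B$.

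\paragraph*{Schemes.}
The source holds an input $X\in\Sigma^k$. In each round, one element of $\Sigma$ is sent along each arc. The \emph{view} of a vertex after round $t$ lists the packets it has received so far, indexed by arc and round. The view of $s$ also contains $X$. A \emph{scheme} specifies each transmitted packet as a function of the sender's view after the previous round. We consider four nested classes.
\begin{itemize}
\item In a \emph{coding scheme}, the functions are arbitrary.
\item In a \emph{linear scheme}, they are linear over $\F_2$.
\item In a \emph{scalar scheme}, they are linear over $\F_Q$.
\item In a \emph{routing scheme}, each transmission is zero or a prescribed input packet that the sender already holds.
\end{itemize}

\paragraph*{Completion time and coding gap.}
The \emph{completion time} of a scheme is the first round after which the view of every vertex is an injective function of $X$. Its minimum over the four classes is denoted by
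\[
  \Code\le\Lin\le\Scal\le\Route .
\]
The \emph{coding gap} of an instance is $\Route/\Code$.

\paragraph*{Temporal cuts.}
The time-expanded network on $V\times\{0,\ldots,T\}$ has a unit-capacity arc $(u,t)\to(w,t+1)$ for each arc $(u,w)$ of $G$, and an infinite-capacity arc $(u,t)\to(u,t+1)$ for each vertex $u$. Let $C_T(s,v)$ be the value of a minimum cut from $(s,0)$ to $(v,T)$. Then $\tau$ is the least $T$ with $C_T(s,v)\ge k$ for all receivers $v$. Equivalently, it is the least $T$ such that the $k$ packets can be routed to any \emph{one} receiver in $T$ rounds. Neither $\tau$ nor $\Route$ depends on $B$. We use three results of~\cite{EGP26}.
\begin{itemize}
\item[(F1)] $\Code\ge\tau$ \cite[Theorem~1]{EGP26}. The proof is a counting argument valid for every $B$.
\item[(F2)] If $B\ge\log n$, then $\Scal=\tau$ \cite[Theorem~4 and its proof]{EGP26}.
\item[(F3)] If $v\ne s$ and $C_T(s,v)\ge k$, then $G$ contains $\ceil{k/T}$ edge-disjoint $s$--$v$ paths of length at most $T$, and they can be found in polynomial time \cite[Lemma~8]{EGP26}.
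\end{itemize}
By (F3), a breadth-first search tree rooted at $s$ has depth at most $\tau$. Sending the packets down this tree one after another gives
\begin{equation}\label{eq:tree}
  \Route\le\tau+k-1 .
\end{equation}

\section{Our results}\label{sec:results}

We first show that short packets can slow broadcast down by an arbitrarily large factor.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $C\ge1$ there is $\varepsilon>0$ such that, for every $B\ge1$, each of the following holds for some instance with $B$-bit packets:
\begin{enumerate}
\item[(a)] $B\ge\varepsilon\log\log n$ and $\Code>C\tau$;
\item[(b)] $B\ge\varepsilon\sqrt{\log n}$ and $\Lin>C\tau$;
\item[(c)] $B\ge\varepsilon\log n$ and $\Scal>C\tau$.
\end{enumerate}
\end{theorem}

Part (c) is matched by (F2). The next theorem matches the other two parts. In particular, at the cost of a constant factor in time, the packets of~\cite{EGP26} can be made exponentially shorter.

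\begin{theorem}[Coding Upper Bound]\label{thm:coding}
Let $B\ge2$. If $B\ge2\log\log n$, then $\Code\le17\tau$. If $B\ge\sqrt{\log n}$, then $\Lin\le17\tau$. In both cases, such a scheme can be found in expected polynomial time.
\end{theorem}

Randomness is used only to find the scheme. The scheme itself is deterministic and correct on every input. Together, these results answer the first part of our question.

\begin{theorem}[Packet Size Thresholds]\label{thm:threshold}
Let $B(n)$ be a function with positive integer values. Consider the supremum of $\Code/\tau$ over instances with at most $n$ vertices and packets of $B(n)$ bits. It is bounded as $n\to\infty$ if and only if $B(n)=\Omega(\log\log n)$. For $\Lin/\tau$ the condition is $B(n)=\Omega(\sqrt{\log n})$, and for $\Scal/\tau$ it is $B(n)=\Omega(\log n)$.
\end{theorem}

The proof also gives $\Code=O(\tau\log\log n)$ for single-bit packets, where~\cite{EGP26} gives $O(\tau\log n)$.

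Below the threshold, one might expect the completion time to grow with $n$ even when $\tau$ is fixed. It does not.

\begin{theorem}[Routing Upper Bound]\label{thm:routing}
Every instance satisfies $\Route\le72\tau^2$. Such a routing scheme can be computed deterministically in polynomial time.
\end{theorem}

This improves the $O(\tau\log n)$ bound whenever $\tau=o(\log n)$. Combined with~\eqref{eq:tree}, it is the best possible guarantee that does not involve $n$, even if arbitrary coding is allowed. This answers the second part of our question.

\begin{theorem}[Worst-Case Completion Time]\label{thm:worst}
Fix integers $T\ge2$ and $k,B\ge1$. Over all instances with $k$ packets of $B$ bits, $\tau\le T$, and any number of vertices, the maximum of $\Code$ and the maximum of $\Route$ are both
\[
  \Theta\bigl(\min\{T^2,\;T+k\}\bigr).
\]
The implied constants are absolute.
\end{theorem}

Finally, the coding gap was placed between $3/2$ and $O(\log n)$ in~\cite{EGP26}. We determine it as a function of each of the other two parameters.

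\begin{theorem}[Coding Gap]\label{thm:gap}
When $n$ and $B$ are unrestricted, the largest coding gap is $\Theta(\sqrt k)$ among instances with $k$ packets, and $\Theta(T)$ among instances with $\tau\le T$.
\end{theorem}

The networks behind the last two theorems are very large. We do not determine how fast $\Code/\tau$ can grow with $n$ below the threshold.

\section{Related work}\label{sec:related}

\subsection{Alphabet size in network coding.}

In a directed acyclic network with $N$ receivers, a field of size at least $N$ suffices to multicast at the min-cut rate~\cite{Jaggi05}. An alphabet of size $\Omega(\sqrt N)$ can be necessary, for linear~\cite{FRT03} and also for nonlinear codes~\cite{LL04}. The lower bound uses \emph{combination networks}, such as the one in Figure~\ref{fig:example}. It implies that finishing in \emph{exactly} $\tau$ rounds can require $\Omega(\log n)$ bits, but on those two-packet instances one extra round removes the obstacle.

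Dougherty, Freiling, and Zeger~\cite{DFZ04} gave multicast networks that have a binary solution but no binary linear one. Etzion and Wachter-Zeh~\cite{EW18} gave generalized combination networks on which scalar codes need quadratically more bits per packet than vector linear codes. Thus the quadratic relation between two of our thresholds has a precedent. These works concern the solvability of particular directed networks. Our upper bounds hold on all undirected networks, and our lower bounds allow two-way communication and any constant slowdown.

\subsection{Completion time and tree packings.}

The closest work is~\cite{EGP26}; Table~\ref{tab:bounds} compares the upper bounds. It follows the study of completion time for multiple unicasts by Haeupler, Wajc, and Zuzic~\cite{HWZ20}. A subsequent paper~\cite{EGP26b} comes within a factor $O(\log^3n)$ of the optimum when the vertices do not know the network, with packets of $\Theta(\log n)$ bits. The $O(\tau\log n)$ routing bound builds on the low-diameter tree packings of Chuzhoy, Parter, and Tan~\cite{CPT20}. Appendix~\ref{app:trees} derives a version of these packings whose parameters do not depend on~$n$.

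\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Packet size & Scheme & Rounds & Reference\\
\midrule
$B\ge\log n$ & scalar & $\tau$ & \cite{EGP26}\\
$B\ge\max\{2,\sqrt{\log n}\}$ & linear & $17\tau$ & this paper\\
$B\ge\max\{2,2\log\log n\}$ & coding & $17\tau$ & this paper\\
\midrule
any & routing & $O(\tau\log n)$ & \cite{EGP26}\\
any & coding & $O(\tau\log\log n)$ & this paper\\
any & routing & $72\tau^2$ & this paper\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the completion time of broadcast in undirected networks.}
\label{tab:bounds}
\end{table}

\section{Techniques overview}\label{sec:overview}

\paragraph*{Lower bound.}
What an edge carries during a window of $L$ rounds is a function of the input. If a network has many more edges than there are such functions, many edges carry the same one. We attach a separate subnetwork to every possible choice of these edges, so one of the subnetworks learns almost nothing during the window. The number of functions is doubly exponential in $B$ for coding schemes, exponential in $B^2$ for linear schemes, and exponential in $B$ for scalar schemes. This is where the three thresholds come from.

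We then repeat the construction inside each subnetwork, $L$ times. The obstacle is that the other edges could help through a short detour. We therefore let different routes meet only at the far ends of paths of length $L$. A packet heading for a single receiver traverses at most two such paths, so $\tau=O(L)$. A scheme serving all receivers loses $L$ rounds at each of the $L$ levels. The device of recursively providing a subnetwork for each choice of the scheme was used by Haeupler, Hershkowitz, and Wajc~\cite{HHW21} for scheduling multicasts along prescribed trees.

\paragraph*{Coding upper bound.}
Short packets may not let a random code serve all receivers exactly, so at first we ask for less. Every vertex sends random functions of its view for $16\tau$ rounds, after which each vertex is left with a short \emph{list} of possible inputs. To prove this, we run the scheme on several inputs in turn. The property of having a view that did not occur in an earlier run spreads like a flood over unreliable edges. This extends Haeupler's analysis of random linear gossip~\cite{Hae11} from one vector to lists and to nonlinear codes.

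A vertex that knows the input can compute the list of any neighbor, and one packet suffices to name the correct entry. Since every vertex is a receiver, exact knowledge now travels down a spanning tree at one edge per round. Resolving a short list with a few extra bits is a classical idea in point-to-point communication~\cite{Sha56,Gur03}.

\paragraph*{Routing upper bound.}
As in~\cite{EGP26}, we eliminate receivers in stages and then inform them in the reverse order. There, each stage halves the number of receivers. Here, each stage brings the surviving receivers closer to the source. Every receiver moves pebbles towards $s$ along its short paths, and it retires when half of them have arrived or are blocked by other pebbles. This takes at most $2\tau$ stages. Replaying the moves forwards or backwards then provides communication channels with delay $O(\tau)$.

A retired receiver is served through the places where its pebbles stopped. Each such place can be supplied with one packet at a time, but arbitrarily many receivers may depend on it, and they need different packets. A random assignment would lose a factor depending on $n$. We show that a greedy rarest-first rule, named after the BitTorrent heuristic~\cite{Coh03}, together with one exchange among the receivers, loses only a constant.

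\section{Main Proofs}\label{sec:proofs}

We prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower}, Theorems~\ref{thm:coding} and~\ref{thm:threshold} in Section~\ref{sec:coding}, and the remaining theorems in Section~\ref{sec:routing}.

\subsection{Lower Bound}\label{sec:lower}

It is convenient to work with a graph $H$ whose edges have capacities in $\{1,\ldots,k\}$. Its \emph{expansion} is the simple graph obtained by replacing each vertex with a $k$-clique, and each edge of capacity $a$ with a matching of size $a$ between the two cliques. The source is any vertex in the clique of $s$.

\begin{lemma}[Expansion]\label{lem:expansion}
Suppose that $k$ packets can be routed from $s$ to any one vertex of $H$ in $h$ steps, respecting the capacities in each step. Then the expansion has $\tau\le3h+2$.
\end{lemma}

\begin{proof}
Two rounds suffice to move the packets from any positions to any other positions within their cliques. Indeed, let packet $j$ travel through the $j$th vertex of its clique. The arcs used in the first round have distinct heads, and those used in the second round have distinct tails. To simulate a step in $H$, move the packets to distinct matching edges and cross these edges, using three rounds. Two final rounds gather the packets at the desired vertex.
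\end{proof}

All our hard instances have the following structure.

\begin{definition}[Cascade]
A \emph{cascade} with parameters $(L,k,c,M)$ is a rooted tree of \emph{cells} whose leaves all have depth $L\ge1$. Each cell has its own set of vertices, called \emph{ports}. Each port has one \emph{uplink}: an edge of capacity at most $k$ to a port of the parent cell, or to $s$ if the cell is the root. We require two properties.
\begin{itemize}
\item[(C1)] For each leaf, there are $k$ paths of uplinks from $s$ to its ports that jointly respect the capacities.
\item[(C2)] For each non-leaf cell there is an integer $m\ge1$ such that its ports are partitioned into $Mm+1$ \emph{groups}. The uplinks of each group have total capacity at most $c$. The cell has one child for every set of $m$ groups, and the uplinks of this child all end in those groups.
\end{itemize}
\end{definition}

We complete a cascade to a graph $H$ as follows. Add one vertex for each leaf, called its \emph{hub}. For each cell $W$, fix a leaf $\lambda(W)$ in its subtree, so that $\lambda(W)=W$ if $W$ is a leaf. Join every port of $W$ to the hub of $\lambda(W)$ by a new path of $L$ edges of capacity $k$, called a \emph{corridor}. The \emph{network of the cascade} is the expansion of $H$.

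For a class of schemes, we will take $M$ to be the number of maps $\Sigma^k\to\Sigma^{cL}$ of the corresponding kind:
\begin{equation}\label{eq:M}
  M=Q^{cLQ^k}\ \text{(coding)},\qquad
  M=2^{ckLB^2}\ \text{(linear)},\qquad
  M=2^{ckLB}\ \text{(scalar)}.
\end{equation}

\begin{lemma}[Cascades are slow]\label{lem:slow}
The network of a cascade with parameters $(L,k,c,M)$ has $\tau\le14L$ for $k$ packets. If $k>cL^2$ and $M$ is given by~\eqref{eq:M}, then every scheme of the corresponding class has completion time greater than $L^2$.
\end{lemma}

\begin{proof}
Every vertex of $H$ other than $s$ lies on a corridor. By (C1), the $k$ packets can reach the ports of any one leaf in $L+1$ steps. They then reach its hub in $L$ steps, and any vertex of a corridor ending there in at most $L$ more. Lemma~\ref{lem:expansion} gives $\tau\le3(3L+1)+2\le14L$.

Now fix a scheme. Define the view of a vertex of $H$ other than $s$ to be the list of packets that have entered its clique. This view determines the views of the clique's members, and hence everything that the clique sends in the next round.

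The \emph{region} $R(W)$ of a cell $W$ consists of the ports of all cells in its subtree and the vertices of the corridors starting at these ports. Call $W$ \emph{sealed} if the only edges leaving $R(W)$ are the uplinks of the ports of $W$. Any other edge leaving $R(W)$ must belong to a corridor from a proper ancestor of $W$. Hence the root is sealed, and all children of a sealed cell $W$ are sealed, except the one whose subtree contains $\lambda(W)$.

Deleting the hubs from the induced graph $H[R(W)]$ leaves a forest with one port of $W$ in each component. A path between two ports of $W$ in this graph must therefore visit a hub, and so traverse two whole corridors. Thus
\begin{equation}\label{eq:far}
  \text{distinct ports of $W$ are at distance at least $2L$ in $H[R(W)]$.}
\end{equation}

We claim that for $i=0,\ldots,L$ there are a sealed cell $W_i$ of depth $i$ and a set $\mathcal X_i$ of at least $Q^{k-icL}$ inputs such that each vertex of $R(W_i)$ has the same view after round $iL$ on all inputs in $\mathcal X_i$. For $i=0$, take the root and all inputs.

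Suppose that the claim holds for some $i<L$, and put $t=iL$. For each group $\Gamma$ of $W_i$, let $f_\Gamma(X)\in\Sigma^{cL}$ list the packets that the ports of $\Gamma$ receive over their uplinks in rounds $t+1,\ldots,t+L$, padded with zeros. This map is linear over $\F_2$ or $\F_Q$ whenever the scheme is. It therefore has at most $M$ possibilities, and some $m+1$ groups share the same map $f$. These groups have at least two subsets of size $m$, so one of the subsets corresponds to a sealed child. Call this child $W_{i+1}$, and call its $m$ groups \emph{chosen}. Let $\mathcal X_{i+1}$ be a largest subset of $\mathcal X_i$ on which $f$ is constant. Then $|\mathcal X_{i+1}|\ge|\mathcal X_i|/Q^{cL}$.

Compare the executions on two inputs of $\mathcal X_{i+1}$. Let $Z$ be the set of ports of $W_i$ outside the chosen groups. We show by induction on $j=0,\ldots,L$ that a vertex of $R(W_i)$ whose views differ after round $t+j$ is at distance less than $j$ from $Z$ in $H[R(W_i)]$. For $j=0$ there is no such vertex. For $j\ge1$, a vertex whose views first differ after round $t+j$ receives different packets in that round. If they come from outside the region, the vertex lies in $Z$, because $W_i$ is sealed and $f$ agrees on the two inputs. Otherwise they come from a neighbor in the region whose views differed one round earlier. This completes the induction on $j$.

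By~\eqref{eq:far}, the ports of the chosen groups have equal views after round $t+L$ in the two executions. They are the only outside neighbors of $R(W_{i+1})$, and this region does not contain $s$. Hence all views in $R(W_{i+1})$ also agree after round $t+L$, which proves the claim.

Since $k>cL^2$, the set $\mathcal X_L$ contains at least two inputs. No vertex in the clique of the hub of $W_L$ can tell them apart after round $L^2$.
\end{proof}

We need two cascades. The first works with few packets, and the second has few vertices.

\begin{lemma}[Two cascades]\label{lem:cascades}
Let $L\ge1$ and $M\ge2$.
\begin{enumerate}
\item[(i)] For every $k$ there is a cascade with parameters $(L,k,1,M)$.
\item[(ii)] For $m=L^2+1$ there is a cascade with parameters $(L,m^L,m^{L-1},M)$ whose network has at most $M^{a_L}$ vertices, where $a_L$ depends only on $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
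(i) Put $N_L=k$ and $N_i=MN_{i+1}+1$ for $i<L$. A cell of depth $i$ has $N_i$ ports, and all uplinks have capacity one. For $i<L$, each port is a group by itself. The cell has a child for each set of $N_{i+1}$ ports, and the uplinks of the child form a perfect matching with that set. This gives (C2). The paths from $s$ to the $k$ ports of a leaf are edge-disjoint, which gives (C1).

(ii) Each cell of depth $i$ has $m^i$ \emph{anchors}, the vertices at which its uplinks end. The only anchor of the root is $s$. For $i<L$, the cell has $Mm+1$ groups. Each group has one port per anchor, joined to that anchor by an uplink of capacity $m^{L-1-i}$. The total capacity of a group is thus $m^{L-1}$. For each set of $m$ groups there is a child whose anchors are the $m^{i+1}$ ports of these groups. This gives (C2). A leaf has one port per anchor, with an uplink of capacity one.

Consider the paths from $s$ to the $m^L$ ports of a leaf. A port of depth $i<L$ that lies on one of them lies on exactly $m^{L-1-i}$ of them, which gives (C1). Finally, each cell has at most $(Mm+1)^m$ children and at most $m^L(Mm+1)$ ports. Corridors and cliques multiply the number of vertices by a factor depending only on $L$, so the size bound follows.
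\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\ceil{14C}$, and take the cascade of Lemma~\ref{lem:cascades}(ii) with $M$ as in~\eqref{eq:M}. Here $k=mc>cL^2$, so by Lemma~\ref{lem:slow} every scheme of the class needs more than $L^2\ge C\tau$ rounds. Moreover, $\log n\le a_L\log M$, and $k$ and $c$ depend only on $L$. In the three cases we obtain
\[
  \log\log n\le kB+\log(a_LcLB),\qquad
  \log n\le a_LckLB^2,\qquad
  \log n\le a_LckLB,
\]
respectively. Each gives the required lower bound on $B$, with $\varepsilon$ depending only on $C$.
\end{proof}

\subsection{Coding Upper Bound}\label{sec:coding}

We begin with a flooding process on $G$. Suppose that every pair consisting of an arc and a round \emph{fails} with probability at most $\delta$, independently of all other pairs. Initially only $s$ is marked. In each round, every previously marked vertex marks each of its neighbors, unless the corresponding pair fails.

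\begin{lemma}[Flooding]\label{lem:flood}
If $\delta\le1/2$, then each receiver is unmarked after $16\tau$ rounds with probability at most $\delta^{8k}$.
\end{lemma}

\begin{proof}
By (F3), there are $r=\ceil{k/\tau}$ edge-disjoint paths of length at most $\tau$ from $s$ to the receiver $v$. Start a token at $s$ on each path. In every round, the token crosses its next arc unless that arc fails in that round. Tokens only visit marked vertices.

A token that has not reached $v$ after $16\tau$ rounds has moved fewer than $\tau$ times. The set of rounds in which it moved has at most $\sum_{i<\tau}\binom{16\tau}{i}\le(16e)^\tau\le2^{6\tau}$ possible values. Each value specifies at least $15\tau$ distinct pairs that must fail. So the token is late with probability at most $2^{6\tau}\delta^{15\tau}\le\delta^{9\tau}$. The tokens use disjoint edges, so all are late with probability at most $\delta^{9\tau r}\le\delta^{8k}$.
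\end{proof}

The \emph{list} of a vertex is the set of inputs consistent with its view.

\begin{lemma}[Short lists]\label{lem:lists}
Let $B\ge2$. Choose the function for each arc and each of the first $16\tau$ rounds independently and uniformly at random. In each of the following cases, with probability at least $1/4$, every list after round $16\tau$ has size at most $\sqrt Q$, for all vertices and all inputs.
\begin{enumerate}
\item[(i)] The choice is among all functions, and $B\ge2\log\log n$.
\item[(ii)] The choice is among $\F_2$-linear functions, and $B\ge\sqrt{\log n}$ or $kB\ge\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\ell=\lfloor\sqrt Q\rfloor$ and $\delta=Q^{-1/2}\le1/2$. Fix a receiver $v$ and distinct inputs $X_0,\ldots,X_\ell$. Run the scheme on them one after another, revealing function values only when they are needed. Consider run $j\ge1$, conditioned on the earlier runs.

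Call the view of a vertex after round $t$ \emph{new} if it differs from the views of that vertex after round $t$ in all earlier runs. The view of $s$ is always new, and a vertex with a new view keeps having one. Such a vertex evaluates its functions at points not queried before. We may therefore draw in advance an independent uniform packet $\xi_{a,t}$ for each arc $a$ and round $t$, and let $\xi_{a,t}$ be the transmitted packet whenever the sender's view is new.

Say that $(a,t)$ fails if $\xi_{a,t}$ equals a packet sent on $a$ in round $t$ of an earlier run. These events are independent, and each has probability at most $\ell/Q\le\delta$. If the sender's view is new and $(a,t)$ does not fail, the recipient's view becomes new. Hence every vertex marked by the flooding process has a new view. By Lemma~\ref{lem:flood}, the final view of $v$ in run $j$ is not new with conditional probability at most $\delta^{8k}=Q^{-4k}$.

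It follows that $v$ has the same final view in all $\ell+1$ runs with probability at most $Q^{-4k\ell}$. By a union bound, some list has more than $\ell$ elements with probability at most
\[
  nQ^{k(\ell+1)}Q^{-4k\ell}\le nQ^{-2k\ell}\le n2^{-4\ell}\le 1/n .
\]
The last step uses $2\ell\ge\sqrt Q\ge\log n$.

(ii) Now every view is a linear function of $X$, and the lists of $v$ are the cosets of a subspace $K_v$. Put $\ell=\floor{B/2}+1$ and keep $\delta=Q^{-1/2}$. Fix $v$ and inputs $X_1,\ldots,X_\ell$ that are linearly independent over $\F_2$, and run the scheme on them in turn.

This time, call a view new if it lies outside the \emph{span} of the corresponding views in earlier runs. Again the view of $s$ is always new, and a vertex with a new view keeps having one. A random linear function is uniform at a point outside the span of its earlier queries, so we can introduce the packets $\xi_{a,t}$ as before. Say that $(a,t)$ fails if $\xi_{a,t}$ lies in the span of the packets sent on $a$ in round $t$ of earlier runs. This has probability at most $2^{\ell-1}/Q\le\delta$. As before, marked vertices have new views.

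If all the $X_j$ lie in $K_v$, then the final view of $v$ is zero, and hence not new, in each of the $\ell$ runs. This has probability at most $Q^{-4k\ell}$. So some $K_v$ has dimension greater than $B/2$ with probability at most
\[
  nQ^{k\ell}Q^{-4k\ell}=n2^{-3kB\ell}\le n^{-1/2}<3/4 .
\]
Here we used $kB\ell\ge\max\{B^2/2,\,kB\}\ge(\log n)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coding}]
For the first $16\tau$ rounds, use functions that satisfy the conclusion of Lemma~\ref{lem:lists}. Fix a breadth-first search tree rooted at $s$. We arrange that the vertices of depth $j$ know $X$ after round $16\tau+j$. This holds for $j=0$. A vertex that knows $X$ can simulate the first $16\tau$ rounds and compute the list of each child at the end of those rounds. In the next round, it sends the position of $X$ in that list, ordered lexicographically. The position fits in one packet. Since the tree has depth at most $\tau$, the scheme finishes within $17\tau$ rounds.

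In the linear case, $\dim K_v\le B/2$, so there is a linear map $g_v:\Sigma^k\to\Sigma$ that is injective on $K_v$. The parent of $v$ sends $g_v(X)$ instead of the position, and this determines $X$ within the list of $v$. The parent's view is an injective linear function of $X$, so $g_v(X)$ is a linear function of that view.

To find the scheme, sample the functions until the conclusion of Lemma~\ref{lem:lists} holds. This takes at most four attempts in expectation. Note that $\tau\le n+k$, since the packets can be sent along a single path. Linear functions can thus be sampled and tested in polynomial time by Gaussian elimination. They also serve for the first assertion of the theorem when $kB\ge\log n$. When $kB<\log n$, there are fewer than $n$ inputs, so we can run the scheme on all of them and tabulate the functions on the views that occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
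Fix one of the three classes, and let $\theta(n)$ be $\log\log n$, $\sqrt{\log n}$, or $\log n$ accordingly.

A scheme for packets of $aB$ bits yields a scheme of the same class for packets of $B$ bits that is at most $a$ times slower. To see this, treat the input packets as elements of the subfield $\F_Q\subseteq\F_{Q^a}$, and transmit each element of $\F_{Q^a}$ as its $a$ coordinates over $\F_Q$. Take
\[
  a=\ceil{\max\{2,2\theta(n)\}/B(n)}.
\]
By Theorem~\ref{thm:coding} or (F2), every instance with at most $n$ vertices and packets of $B(n)$ bits can be solved in $17a\tau$ rounds. If $B(n)=\Omega(\theta(n))$, then $a$ is bounded.

Otherwise, fix $C$ and let $\varepsilon$ be as in Theorem~\ref{thm:lower}. There is an $n$ with $B(n)<\varepsilon\theta(n)$. The instance that the theorem provides for packet size $B(n)$ has $n'$ vertices, where $\varepsilon\theta(n')\le B(n)$. Hence $n'<n$, and the supremum for this $n$ exceeds $C$.
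\end{proof}

\subsection{Routing Upper Bound}\label{sec:routing}

We first solve a problem with a single layer of intermediate vertices. The lemma places no bound on the number of clients of a relay.

\begin{lemma}[Rarest first]\label{lem:rarest}
Consider a simple bipartite graph between \emph{clients} and \emph{relays} in which every client has at least $2d-1$ neighbors. One can assign an index $p_u\in\{1,\ldots,d\}$ to each relay $u$ so that the following holds. Once each relay $u$ holds packet $p_u$, all clients can obtain all $d$ packets in three steps: from relays to clients, from clients to relays, and from relays to clients. Each step sends at most one packet over each edge. The assignment and the steps can be computed in time polynomial in $d$ and the size of the graph.
\end{lemma}

\begin{proof}
We plan the transmissions one relay at a time. For each client $v$, we keep a set $F_v$ of packets that it will receive in the first step, and a set $S_v$ of packets that it will receive in the third step. Both start empty.

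To process a relay $u$, let $p_u$ be a packet that belongs to $F_v$ for the fewest clients $v$ of $u$. Let $Y$ be the set of those clients. Each $v\in Y$ with $|S_v|<d$ requests one packet outside $S_v$. There are at most $|Y|$ requests. By the choice of $p_u$, every packet belongs to $F_w$ for at least $|Y|$ clients $w$ of $u$. We can therefore greedily assign the requests to distinct clients $w$ of $u$, called \emph{donors}, so that each requested packet lies in the set $F_w$ of its donor. Add each requested packet to the set $S_v$ of the requesting client. Then add $p_u$ to $F_v$ for every client $v$ of $u$ outside $Y$.

In the first step, each relay $u$ sends $p_u$ to all its clients, so every client $v$ holds $F_v$. In the second step, the donors send the requested packets to the relays. In the third step, the relays deliver them. At any one relay, a client donates at most once and requests at most once, so the bound on each edge holds.

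Each relay adjacent to $v$ increases $|F_v|+|S_v|$ by one, unless $|S_v|=d$ already. Thus in the end $|S_v|=d$ or $|F_v|+|S_v|\ge2d-1$. In either case, one of the two sets contains all $d$ packets.
\end{proof}

We now construct the scheme of Theorem~\ref{thm:routing}. Put
\[
  r=\ceil{k/\tau},\qquad q=\ceil{r/2},\qquad d=\ceil{q/2},
\]
so that
\begin{equation}\label{eq:parameters}
  2d-1\le q,\qquad k\le r\tau\le4d\tau .
\end{equation}
Using (F3), choose for every receiver $v$ a family of $r$ edge-disjoint paths of length at most $\tau$, directed from $v$ to $s$. Place a \emph{pebble}, owned by $v$, at the start of each path.

\paragraph*{Moving the pebbles.}
All receivers start out active. In each stage $i=1,2,\ldots$, we examine the active receivers one at a time. When $v$ is examined, a pebble of $v$ is \emph{stuck} if it is at $s$, or if its next arc has already been crossed by a pebble in this stage. If at least $q$ pebbles of $v$ are stuck, then $v$ \emph{retires} in stage $i$, and its pebbles never move again. Otherwise, each pebble of $v$ that is not stuck crosses its next arc.

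\begin{lemma}[Few stages]\label{lem:stages}
Every receiver retires by stage $2\tau$, and each arc is crossed by at most one pebble in each stage.
\end{lemma}

\begin{proof}
In a stage in which $v$ stays active, at least $r-q+1>r/2$ of its pebbles move. They can make at most $r\tau$ moves in total, so there are fewer than $2\tau$ such stages. Pebbles of one receiver use disjoint edges, and no pebble crosses an arc used earlier in the same stage.
\end{proof}

The \emph{trail} of a pebble is its sequence of moves, and a \emph{segment} is a possibly empty consecutive part of a trail. A \emph{forward sweep} lasts $2\tau$ rounds and replays the moves of stage $i$ in round $i$. A \emph{backward sweep} replays them in the opposite direction in round $2\tau+1-i$. By Lemma~\ref{lem:stages}, one sweep can carry one packet along each member of any family of segments that share no move. The packets travel forwards or backwards according to the type of the sweep.

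\paragraph*{Relays.}
For each receiver, select $q$ pebbles that were stuck when it retired. If some selected pebble was stuck in front of an arc $a$ when its owner retired in stage $i$, create a relay $(i,a)$. This relay has stage $i$ and is located at the tail of $a$. Its clients are the owners of all such pebbles. For each selected pebble at $s$, create a separate relay located at $s$. Its only client is the owner of the pebble, and its stage is the one in which the owner retired.

Each receiver is a client of $q$ distinct relays, because its paths are edge-disjoint. All clients of a relay retired in the stage of that relay. Moreover, each client--relay pair has its own pebble, whose trail leads from the client to the location of the relay. Hence each step of Lemma~\ref{lem:rarest} can be performed at all relays together in one sweep.

It remains to bring each relay its initial packet. This is immediate for the relays located at $s$. For a relay $(i,a)$, we could ask the owner of the pebble that crossed $a$ in stage $i$. But one pebble may be responsible for $\Theta(\tau)$ relays, which would overload its trail. The next lemma avoids this.

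\begin{lemma}[Supplying the relays]\label{lem:supply}
Each relay $(i,a)$ can be assigned a \emph{supplier}, a receiver that retires after stage $i$, so that three sweeps suffice for all these relays to obtain one packet each from their suppliers.
\end{lemma}

\begin{proof}
Associate the relay $(i,a)$ with the unique pebble that crossed $a$ in stage $i$. Fix a pebble $\pi$, and let $u_1,\ldots,u_h$ be the relays associated with it, with stages $i_1<\cdots<i_h$. At the start of stage $i_j$, the pebble $\pi$ is at the location of $u_j$.

For $j<h$, let the supplier of $u_j$ be any client of $u_{j+1}$. This client retires in stage $i_{j+1}>i_j$. In the first sweep, it sends the packet forwards to $u_{j+1}$ along the trail of its own pebble for that relay. In the second sweep, the packet travels backwards along the moves that $\pi$ made in stages $i_j,\ldots,i_{j+1}-1$, and arrives at $u_j$.

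The supplier of $u_h$ is the owner of $\pi$. It retires after stage $i_h$, since $\pi$ moved in that stage. In the third sweep, it sends the packet forwards along the moves that $\pi$ made before stage $i_h$.

Each relay plays the role of $u_{j+1}$ at most once, and each selected pebble belongs to one client--relay pair. So the first sweep uses each trail at most once. The second sweep uses disjoint segments of each trail, and the third uses at most one segment of each trail. Thus all three sweeps are feasible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:routing}]
By~\eqref{eq:parameters}, Lemma~\ref{lem:rarest} applies to our clients and relays, and the packets can be split into at most $4\tau$ batches of size $d$. Fill the last batch with zero packets if necessary.

Divide time into \emph{periods} of six sweeps, that is, $12\tau$ rounds. A relay $u$ of stage $i$ handles batch $b\ge1$ in period $2\tau-i+b$. In the first three sweeps of that period, it obtains packet $p_u$ of the batch, either directly at $s$ or by Lemma~\ref{lem:supply}. The other three sweeps perform the steps of Lemma~\ref{lem:rarest}. Each relay handles at most one batch per period, and all relays of a given client handle the same one.

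We claim that a receiver that retired in stage $i$ holds batch $b$ at the end of period $2\tau-i+b$. This follows by downward induction on $i$. The suppliers of the relays of stage $i$ retired in later stages, so they hold batch $b$ before this period begins. Lemma~\ref{lem:rarest} then delivers the batch to all receivers that retired in stage $i$.

Fewer than $6\tau$ periods are used, so the scheme takes at most $72\tau^2$ rounds. The paths of (F3), the moves of the pebbles, and the plan of Lemma~\ref{lem:rarest} are all computed deterministically in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Theorem~\ref{thm:routing} and~\eqref{eq:tree} give $\Code\le\Route\le\min\{72T^2,T+k\}$. It remains to bound the maximum of $\Code$ from below.

For $T<14$ the claimed bound is a constant, and we can use the complete graph on $k+1$ vertices, which has $\tau\le2$. Let $T\ge14$. The expansion of a path with $h=\floor{(T-2)/3}$ edges of capacity $k$, with the source at one end, has $\tau\le T$ by Lemma~\ref{lem:expansion}. It needs at least $h=\Omega(T)$ rounds, which settles the case $k=1$.

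For $k\ge2$, put $L=\min\{\floor{T/14},\lfloor\sqrt{k-1}\rfloor\}$. Take the cascade of Lemma~\ref{lem:cascades}(i), with $M$ as in~\eqref{eq:M} for coding schemes. By Lemma~\ref{lem:slow}, its network has $\tau\le T$ and $\Code>L^2=\Omega(\min\{T^2,k\})$. Since $\min\{T^2,T+k\}\le T+\min\{T^2,k\}$, one of the two networks gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By (F1), Theorem~\ref{thm:routing}, and~\eqref{eq:tree},
\[
  \Route/\Code\le\min\{72\tau,\;1+k/\tau\}\le1+\sqrt{72k}.
\]
This gives both upper bounds. Conversely, for $L\ge1$ and $k>L^2$, Lemmas~\ref{lem:slow} and~\ref{lem:cascades}(i) with $B=1$ give a network with $\tau\le14L$ and $\Route>L^2$. Now raise $B$ to $\ceil{\log n}$. This changes neither $\tau$ nor $\Route$, and it makes $\Code=\tau$ by (F2). The gap then exceeds $L/14$. Take $L=\lfloor\sqrt{k-1}\rfloor$ for the first lower bound, and $L=\floor{T/14}$ with $k=L^2+1$ for the second. The cases $k=1$ and $T<14$ hold because the gap is at least one.
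\end{proof}

\begin{thebibliography}{99}

\bibitem{ACLY00}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung.
Network information flow.
\emph{IEEE Transactions on Information Theory}, 46(4), 2000.

\bibitem{CPT20}
J.~Chuzhoy, M.~Parter, and Z.~Tan.
On packing low-diameter spanning trees.
In \emph{ICALP}, 2020. arXiv:2006.07486.

\bibitem{Coh03}
B.~Cohen.
Incentives build robustness in BitTorrent.
In \emph{Workshop on Economics of Peer-to-Peer Systems}, 2003.

\bibitem{DFZ04}
R.~Dougherty, C.~Freiling, and K.~Zeger.
Linearity and solvability in multicast networks.
\emph{IEEE Transactions on Information Theory}, 50(10), 2004.

\bibitem{EGP26}
G.~Emdin, R.~Guerraoui, and A.~Paramonov.
On the completion time of broadcast.
arXiv:2611.37489, 2026.

\bibitem{EGP26b}
G.~Emdin, R.~Guerraoui, and A.~Paramonov.
Universally optimal CONGEST broadcast.
arXiv:2612.30928, 2026.

\bibitem{EW18}
T.~Etzion and A.~Wachter-Zeh.
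Vector network coding based on subspace codes outperforms scalar linear network coding.
\emph{IEEE Transactions on Information Theory}, 64(4), 2018. arXiv:1512.06352.

\bibitem{FRT03}
M.~Feder, D.~Ron, and A.~Tavory.
Bounds on linear codes for network multicast.
ECCC Report TR03-033, 2003.

\bibitem{Gur03}
V.~Guruswami.
List decoding with side information.
In \emph{IEEE Conference on Computational Complexity}, 2003.

\bibitem{Hae11}
B.~Haeupler.
Analyzing network coding gossip made easy.
In \emph{STOC}, 2011. arXiv:1010.0558.

\bibitem{HHW21}
B.~Haeupler, D.~E. Hershkowitz, and D.~Wajc.
Near-optimal schedules for simultaneous multicasts.
In \emph{ICALP}, 2021.

\bibitem{HWZ20}
B.~Haeupler, D.~Wajc, and G.~Zuzic.
Network coding gaps for completion times of multiple unicasts.
In \emph{FOCS}, 2020. arXiv:1905.02805.

\bibitem{Jaggi05}
S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen.
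Polynomial time algorithms for multicast network code construction.
\emph{IEEE Transactions on Information Theory}, 51(6), 2005.

\bibitem{LL04}
A.~Rasala Lehman and E.~Lehman.
Complexity classification of network information flow problems.
In \emph{SODA}, 2004.

\bibitem{Sha56}
C.~E. Shannon.
The zero error capacity of a noisy channel.
\emph{IRE Transactions on Information Theory}, 2(3), 1956.

\end{thebibliography}

\appendix

\section{Multicast and tree packings}\label{app:trees}

The routing scheme does not require every vertex to be a receiver.

\begin{corollary}[Multicast]
Let $\mathcal R\subseteq V\setminus\{s\}$, and suppose that $C_T(s,v)\ge k$ for all $v\in\mathcal R$. Then a routing scheme delivers all $k$ packets to every vertex of $\mathcal R$ in $72T^2$ rounds.
\end{corollary}

\begin{proof}
Statement (F3) concerns one receiver at a time. Run the construction of Section~\ref{sec:routing} with $T$ in place of $\tau$, placing pebbles only for the vertices of $\mathcal R$.
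\end{proof}

Suppose that every two vertices are joined by $r\le n$ edge-disjoint paths of length at most $D$. Chuzhoy, Parter, and Tan~\cite[Theorem~1.4]{CPT20} find $r$ spanning trees of diameter $O(D\log n)$ with each edge in $O(\log n)$ of them. Taking $D$ copies of each gives $rD$ trees for which both the diameter and the number of trees per edge are $O(D\log n)$. The next corollary replaces $\log n$ by $D$ in these two bounds.

\begin{corollary}[Tree packing]
Suppose that every vertex other than $s$ is joined to $s$ by $r$ edge-disjoint paths of length at most $D$. Then there are $rD$ spanning trees rooted at $s$, not necessarily distinct, such that each tree has depth $O(D^2)$ and each edge lies in $O(D^2)$ trees.
\end{corollary}

\begin{proof}
Let $k=rD$. Sending $D$ packets along each path shows that $\tau\le2D$, so Theorem~\ref{thm:routing} gives a routing scheme with at most $288D^2$ rounds. For each packet, let every receiver select an edge over which it first receives that packet. These edges form a spanning tree of depth at most $288D^2$. An edge carries at most two packets per round, so it lies in at most $576D^2$ of the trees.
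\end{proof}

\end{document}
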